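# The Price of Colliding Experts in the Adversarial Bandit Problem with Multiple Plays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the adversarial bandit problem with $K$ arms and $m$ plays, where the learner competes with the best committee of $m$ out of $N$ experts. When the members of a committee never recommend the same arm, the known regret bound is smaller by $\sqrt m$ than the slate-bandit bound for $\binom Nm$ unrelated policies. We ask how much of this saving survives when members collide and their duplicates are replaced by other arms. For committees with at most $D$ duplicates per round, we give an algorithm whose regret in long games is $O(\sqrt{m(K+D^2)T\ln(eN/m)})$ with high probability, under any replacement rule. We then show that very simple rules force the term in $D$. If every expert names one backup arm, this term is necessary up to a constant for $D\le m^{1-\epsilon}$, and up to $m^{o(1)}$ for all $D$. With sufficiently many experts, it is necessary up to $D^{o(1)}$ for every rule that sees only the members' recommendations. Thus about $\sqrt K$ collisions per round are free, while unrestricted collisions can erase essentially the whole saving. The lower bounds work by making a committee decode a locally decodable code.

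## I. Introduction

### A. Preliminaries

In the multi-armed bandit problem with multiple plays (MAB-MP), a learner selects $m$ distinct arms out of $K$ in each of $T$ rounds. It observes the gains of these arms and collects their sum. A common way to build a policy for this problem is to let $m$ single-arm experts fill one slot each. We call such a group a *committee*.

Vural, Gokcesu, Gokcesu and Kozat [1] exploited this structure through their notion of *underlying experts*. Their algorithm *Exp4.MP* keeps one weight for each of the $N$ underlying experts instead of one for each of the $\binom Nm$ committees. This lowers the regret bound from order $m\sqrt{KT\ln N}$ to order $\sqrt{mKT\ln N}$.

However, the sum of $m$ recommendations is a legal selection only if no two of them coincide. Duplicates cannot be credited repeatedly. If all experts name arm 1 and only that arm pays, a committee would earn $m$ per round and the learner at most 1. The guarantee of [1] must therefore be read as one for committees without collisions. Practical systems *repair* a collision by substituting another arm, as ranked bandits [7] and team-draft multileaving [8] do. This leads to our question:

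> Does the $\sqrt m$ saving survive when collisions are repaired, and how many collisions can it tolerate?

One might expect a rule such as "replace duplicates by random unused arms" to be harmless, since it has no parameters to learn. We show that it is not. Up to the factors specified below, $D$ collisions per round change the minimax regret from $\sqrt{mKT\ln N}$ to $\sqrt{m(K+D^2)T\ln N}$.

### B. Prior Art and Comparison

Against a fixed set of arms, the minimax regret is of order $\sqrt{mKT}$ when $m$ is at most a small constant fraction of $K$ [3]–[5]. For committees without collisions, [1] gives the upper bound above and a lower bound of order $\sqrt{mKT\ln N/\ln K}$, adapted from [6].

Repaired committees can be treated as unrelated slate policies. The algorithm of Kale, Reyzin and Schapire [2] then gives $O(m\sqrt{KT\ln(eN/m)})$. Our upper bound is smaller by a factor of order $\sqrt{mK/(K+D^2)}$. Our lower bounds exceed that of [1] by a factor as large as $m^{1/2-o(1)}$. Online submodular maximization [9] also handles overlapping experts, but it discards duplicates and competes with only a $1-1/e$ fraction of the optimum. We know of no earlier regret bound in terms of the number of repaired collisions.

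Our algorithm adds the regularizer of Component Hedge [10] to that of ordinary exponential weights. It uses implicit exploration [11], dependent rounding [12], and a quadratic correction in the spirit of [13]. Wen [14] previously used negatively correlated sampling to reduce semi-bandit variance, in the setting of graph feedback.

The codes in our lower bounds are known. They are locally decodable codes [15] with disjoint recovery sets [16]: Euclidean geometry codes [17] and the derivative codes of [18], [19]. The closest earlier idea is due to Briët, Dvir and Gopi [20], who related locally decodable codes to slow uniform convergence of smooth functions. Their functions can be tailored to the code, whereas ours must be computed by a prescribed repair rule. Our way of detecting a parity with an OR goes back to visual cryptography [21].

### C. Contributions

- We give an algorithm, *Exp4.R*, whose regret against each committee depends on that committee's own collisions. It works for every repair rule (Theorem III.1).
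- When each expert has one backup arm, we prove a matching lower bound. This determines the minimax regret of long games up to a constant for $\sqrt K\le D\le m^{1-\epsilon}$ (Theorem IV.3, Corollary IV.1).
- For large $N$, we show that no rule based only on the members' recommendations can reduce the collision term by more than $D^{o(1)}$ (Theorem IV.4).

### D. Organization of the Paper

Section II defines the problem. Section III presents the algorithm, Section IV the lower bounds, and Section V the remaining gaps. The proofs are collected in the appendices.

## II. Problem Description

Write $[n]=\{1,\dots,n\}$. A committee is an $m$-element subset of $[N]$. We use
$$\Lambda=m\ln(eN/m),\qquad \lambda=\log_2(N/m),$$
so that $\Lambda=\Theta(m\lambda)$ when $N\ge2m$.

In round $t$, the adversary fixes a hidden gain vector $x(t)\in[0,1]^K$. It reveals the advice $\zeta^i(t)$ of each expert $i\in[N]$, which is a probability vector over the arms. An expert *names* arm $j$ if its advice is concentrated on $j$. The learner selects an $m$-element set $U(t)$ and observes $x_j(t)$ for $j\in U(t)$.

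The summed advice and the *overflow* of a committee $A$ are
$$\sigma^A(t)=\sum_{i\in A}\zeta^i(t),\qquad d_A(t)=\sum_{j=1}^K\big(\sigma^A_j(t)-1\big)_+ .$$
If every member names an arm, $d_A(t)$ equals $m$ minus the number of distinct arms named.

A *repair rule* assigns to each committee a vector $\xi^A(t)$ of marginal probabilities, known to the learner before it plays, such that
$$\min\{1,\sigma_j^A(t)\}\le\xi^A_j(t)\le1,\qquad\sum_j\xi^A_j(t)=m .$$
The positive and negative parts of $\xi^A(t)-\sigma^A(t)$ both have mass $d_A(t)$. Hence
$$\big|(\xi^A(t)-\sigma^A(t))\cdot y\big|\le d_A(t)\le m\qquad\text{for all }y\in[0,1]^K. \tag{1}$$

Our lower bounds concern two kinds of rules.

- A rule is **blind** if $\xi^A(t)$ depends only on $t$, $A$ and $(\zeta^i(t))_{i\in A}$. Examples are refilling with uniformly random unused arms and refilling from a fixed default list.
- Under the **draft** rule, every expert names a first choice, which is its advice, and also a backup arm. The members act in increasing order of index. Each takes its first choice if it is free, otherwise its backup if that is free, and otherwise the free arm of least index. Every first choice ends up taken, so this is a repair rule.

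Let $G_A=\sum_t\xi^A(t)\cdot x(t)$ and $G_{\rm ALG}=\sum_t\sum_{j\in U(t)}x_j(t)$. For an integer $0\le D\le m$, call $A$ *admissible* if $d_A(t)\le D$ for all $t$. For a given rule, the minimax regret is
$$R^*(D)=\inf_{\rm ALG}\ \sup\ \mathbb E\Big[\max_{A\text{ admissible}}G_A-G_{\rm ALG}\Big].$$
The supremum is over fixed sequences of advice and gains for which an admissible committee exists. The function $R^*$ is nondecreasing in $D$.

## III. Competing Against the Repaired Committees

A repaired committee is not a sum of its members, so weights on the experts alone do not describe it. We therefore keep a distribution $\mu$ over committees. To retain the additive structure, we regularize both $\mu$ and its membership probabilities $w_i(\mu)=\sum_{A\ni i}\mu_A$, using the divergence
$$B(\nu,\mu)=\sum_A\nu_A\ln\frac{\nu_A}{\mu_A}+\sum_{i=1}^Nw_i(\nu)\ln\frac{w_i(\nu)}{w_i(\mu)} .$$

---

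**Algorithm 1: Exp4.R**

**Parameter:** $0<\eta\le1/(8m)$. **Initialization:** $\mu(1)$ is uniform over the committees.

For $t=1,\dots,T$:

1. Receive the advice and compute $\xi^A(t)$ and $d_A(t)$ for all $A$.
2. Set $p(t)=\sum_A\mu_A(t)\xi^A(t)$.
3. Play $U(t)=\mathrm{DepRound}(m,p(t))$ (see Appendix A).
4. Set $\hat\ell_j(t)=(1-x_j(t))\,\mathbf 1\{j\in U(t)\}/(p_j(t)+\eta)$.
5. Set $C_A(t)=\xi^A(t)\cdot\hat\ell(t)+8\eta\,d_A(t)^2$.
6. Let $\mu(t+1)$ minimize $\eta\sum_A\nu_AC_A(t)+B(\nu,\mu(t))$ over distributions $\nu$.

---

In the analysis, a committee's estimated loss splits into an additive part, a repair part and sampling noise. The second term of $B$ controls the additive part, and the first term controls the other two. The correction in step 5 cancels the contribution of the collisions of all committees other than the comparator.

**Theorem III.1.** *Fix any repair rule and $\delta\in(0,1)$, and put $\Lambda_\delta=\Lambda+\ln(3/\delta)$. Even against an adaptive adversary, with probability at least $1-\delta$, Exp4.R satisfies*
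$$G_A-G_{\rm ALG}\le\frac{3\Lambda_\delta}{\eta}+8\eta\Big(KT+\sum_{t=1}^Td_A(t)^2\Big)$$
*simultaneously for all committees $A$.*

*Proof.* See Appendix B. ∎

**Corollary III.1.** *With $\eta=\min\{1/(8m),\sqrt{3\Lambda_\delta/(8(K+D^2)T)}\}$, with probability at least $1-\delta$ the regret against every admissible committee is at most*
$$10\sqrt{(K+D^2)T\Lambda_\delta}+24m\Lambda_\delta .$$
*The same expression with $\Lambda+3$ in place of $\Lambda_\delta$ bounds $R^*(D)$.*

*Proof.* The first claim follows by substitution. For the second, fix $\eta$, integrate Theorem III.1 over $\delta$ using $\int_0^1\ln(3/\delta)\,d\delta<3$, and then tune $\eta$. ∎

**Remark III.1.** Suppose duplicates are discarded instead of replaced, so that $A$ earns $\sum_j\min\{1,\sigma^A_j(t)\}x_j(t)$. Then expected regret $2\sqrt{3KT\Lambda}$ is achievable in polynomial time, whatever the overflow. The mechanism is that of *Exp4.MP*, which makes no update through capped arms. Appendix B gives the argument. The cost established next is therefore caused by replacing the duplicates.

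## IV. Lower Bounds from Locally Decodable Codes

The identity of a committee carries about $m\lambda$ bits. We arrange for nearly every one of these bits to move the committee's gain by nearly $D$ in some round. Each member knows only its own share of the bits, so every bit must be recoverable by many disjoint groups of members.

An **$(n,k,s,a)$ code** is a map $E:\{0,1\}^k\to(\{0,1\}^s)^n$ with the following property. For each $u\in[k]$, there are pairwise disjoint nonempty *recovery sets* $I_{u,1},\dots,I_{u,a}\subseteq[n]$ and functions $b_{u,y}:\{0,1\}^s\to\{0,1\}$ such that
$$\bigoplus_{y\in I_{u,h}}b_{u,y}\big(E(z)_y\big)=z_u\qquad\text{for all }z\in\{0,1\}^k,\ h\in[a]. \tag{2}$$

Encode $gr$ messages separately, use $g$ disjoint groups of positions, and stack $r$ symbols in each position. This turns an $(n,k,s,a)$ code into a
$$(gn,\ grk,\ rs,\ a)\text{ code} \tag{3}$$
whose recovery sets have the same sizes.

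The next lemma shows that repair rules evaluate (2). Under the draft, a single collision starts a chain of displacements that computes the parity exactly. Under a blind rule, we can arrange that a test arm is left unnamed only when the parity is even.

**Lemma IV.1.** *Suppose that an $(n,k,s,a)$ code exists, $N\ge m2^s$, $K\ge2m$ and $T\ge k$. The following hold even if the learner observes all gains after each round.*

1. *If $2n+a\le m$, the draft rule has $R^*(a)\ge\frac14a\sqrt{kT}$.*
2. *If $n\le m$ and all recovery sets have size $q$, every blind rule has $R^*(aq)\ge\frac18a2^{-q}\sqrt{kT}$.*

The draft tolerates long recovery sets, so a binary code suffices for it. A blind rule needs short recovery sets, which we obtain at the price of long symbols.

**Lemma IV.2.** *Let $q\ge2$ be a power of two and let $v\ge2$ be an integer.*

1. *There is a $(q^v,k,1,q^{v-1})$ code with $k\ge q^v/(2\,v!)$.*
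2. *There is a $(q^v,\,q^{v-1},\,4^v\log_2q,\,q^{v-1})$ code whose recovery sets all have size $q$.*

Both lemmas are proved in Appendix C. They yield our two main lower bounds.

**Theorem IV.3.** *Let $K,N\ge2m$ and $T\ge m\lambda$. If $D\ge1$ and an integer $v\ge2$ satisfy $2^{v+2}D^{v/(v-1)}\le m$, then the draft rule has*
$$R^*(D)\ge\frac{D\sqrt{m\lambda T}}{23\sqrt{v!}} .$$

*Proof.* See Appendix C. ∎

**Theorem IV.4.** *There is a function $\Gamma(D)=D^{O(1/\ln\ln D)}$ with the following property. If $16\le D\le m$, $K\ge2m$, $\lambda\ge\Gamma(D)$ and $T\ge m\lambda$, then every blind rule has*
$$R^*(D)\ge\frac{D\sqrt{m\lambda T}}{\Gamma(D)} .$$

*Proof.* See Appendix C. ∎

We now combine these results with the upper bound and the known collision-free lower bound.

**Corollary IV.1.** *Let $N\ge K\ge4m$ and $T\ge(K+m^2)\log_2N$. There are absolute constants $c,C>0$ such that*
$$c\sqrt{m\Big(\frac K{\ln K}+\frac{D^2}{\Phi^2}\Big)\lambda T}\ \le\ R^*(D)\ \le\ C\sqrt{m(K+D^2)\lambda T}$$
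*in each of the following cases.*

1. *The rule is the draft, $\epsilon\in(0,1)$ is fixed, $m\ge m_0(\epsilon)$ and $D\le m^{1-\epsilon}$. Here $\Phi$ depends only on $\epsilon$.*
2. *The rule is the draft, $m$ is sufficiently large and $D\le m$. Here $\Phi=\exp(O(\sqrt{\ln m\ln\ln m}))$.*
3. *The rule is blind, $D\ge16$ and $\lambda\ge\Gamma(D)$. Here $\Phi=\Gamma(D)$.*

*Proof.* See Appendix C. ∎

In case 1 with $D\ge\sqrt K$, we obtain $R^*(D)=\Theta_\epsilon(D\sqrt{mT\ln(N/m)})$. In cases 2 and 3 with $K=4m$ and $D=m$, we obtain
$$R^*(m)=m^{3/2-o(1)}\sqrt{T\ln(N/m)},\qquad\text{whereas}\qquad R^*(0)=O\big(m\sqrt{T\ln(N/m)}\big).$$
In this regime the bound of [2], which ignores the underlying experts, is optimal up to $m^{o(1)}$.

**Remark IV.1.** *Exp4.R* stores $\binom Nm$ weights. A polynomial-time substitute for all rules is unlikely, even for $D=1$. Consider the draft with $N=K=2m$. A polynomial-time learner with expected regret at most $T/8$ at some $T=\mathrm{poly}(m)$ would distinguish noisy parities from random labels. This contradicts the standard hardness assumption for learning parity with noise [22]. Appendix C gives the reduction.

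**Remark IV.2.** Theorem IV.4 requires $\ln(N/m)\ge D^{o(1)}$, so $N$ is superpolynomial in $D$. Large expert sets are natural here; the tracking construction of [1] has $N=K^T$.

For small $N$, improving our upper bound would have consequences in coding theory. Suppose some blind rule had $R^*(m)=O(m^{3/2-\epsilon}\sqrt T)$ at $N=K=2m$. By Lemma IV.1, every $(m,k,1,m/q)$ code with recovery sets of size $q$ would satisfy $k=O_q(m^{1-2\epsilon})$. These are $q$-query locally decodable codes, and the bounds known to us for them have exponents tending to 1 as $q$ grows (see [20]).

## V. Concluding Remarks

We quantified the cost of repairing collisions among underlying experts. The $\sqrt m$ saving survives about $\sqrt K$ collisions per round under every repair rule. Beyond that point, the regret grows essentially linearly in the number of collisions, even for very simple rules.

Three gaps remain. The collision-free term keeps the factor $\sqrt{\ln K}$ already present in [1]. Our bounds for blind rules, and for the draft with $D$ near $m$, match only up to subpolynomial factors. Finally, we have not determined the regret of blind rules with polynomially many experts.

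## Appendix A

### A. Dependent Rounding

Given $p\in[0,1]^K$ with sum $m$, DepRound [12] returns an $m$-element set $U$ such that
$$\Pr[j\in U]=p_j,\qquad\Pr[J\subseteq U]\le\prod_{j\in J}p_j\quad\text{for every }J\subseteq[K]. \tag{4}$$

Write $\ell(t)=\mathbf 1-x(t)$. Let $\mathbb E_t$ denote expectation given the past and the advice and gains of round $t$. The next lemma extends the implicit exploration bound of [11] by means of (4).

**Lemma A.1.** *If each $\alpha(t)\in[0,1]^K$ is determined before $U(t)$ is drawn, then for every $\iota>0$,*
$$\Pr\Big[\sum_t\alpha(t)\cdot(\hat\ell(t)-\ell(t))>\iota/\eta\Big]\le e^{-\iota}.$$

*Proof.* Omit $t$. Arms with $p_j=0$ are never played. For the other arms put $u_j=\eta\alpha_j\ell_j/p_j$. If $j\in U$, then $\eta\alpha_j\hat\ell_j\le u_j/(1+u_j)\le\ln(1+u_j)$. Expanding the product and applying (4),
$$\mathbb E_te^{\eta\alpha\cdot\hat\ell}\le\mathbb E_t\prod_j\big(1+u_j\mathbf 1\{j\in U\}\big)\le\prod_j(1+u_jp_j)\le e^{\eta\alpha\cdot\ell}.$$
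Iterate over the rounds and apply Markov's inequality. ∎

### B. The Collision-Free Lower Bound

The following is a version of [1, Theorem III.2]. We include a proof to cover our parameter range.

**Lemma A.2.** *If $N\ge K\ge4m$ and $T\ge K\log_2N$, every repair rule has $R^*(0)\ge\frac1{576}\sqrt{mKT\ln N/\ln K}$.*

*Proof.* Use $n=\lfloor\log_KN\rfloor$ phases of $L=\lfloor T/n\rfloor\ge K$ rounds, and set the gains of any remaining rounds to zero. For each sequence in $[K]^n$, include an expert that names these arms in the successive phases. Every choice of one $m$-set per phase is then realized by a committee without overflow.

In each phase, make each arm *good* independently with probability $\rho=m/K\le1/4$. Gains are independent Bernoulli variables with mean $\frac12+\Delta$ on good arms and $\frac12$ on the others, where $\Delta=\frac1{24}\sqrt{K/(mL)}$.

Fix a phase. The number $X$ of good arms has mean $m$ and variance at most $m$. Hence $\mathbb E\min\{m,X\}=m-\frac12\mathbb E|X-m|\ge m/2$. An $m$-set containing as many good arms as possible therefore earns at least $mL/2+\Delta mL/2$ in expectation.

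Let $n_j$ be the expected number of plays of arm $j$ given that it is not good. Then $\sum_jn_j\le mL/(1-\rho)\le4mL/3$. Making arm $j$ good changes the law of the observations by relative entropy at most $4\Delta^2n_j$. By Pinsker's inequality, its expected number of plays given that it is good is at most $n_j+L\Delta\sqrt{2n_j}$. So the learner's expected gain exceeds $mL/2$ by at most
$$\Delta\rho\Big(\frac{4mL}3+L\Delta\sqrt{\frac{8KmL}3}\Big)\le\Delta mL\Big(\frac13+\frac1{12}\Big).$$
Each phase thus contributes regret at least $\Delta mL/12=\sqrt{mKL}/288$. Sum over the phases, using $L\ge T/(2n)$ and $n\ge\frac12\log_KN$. ∎

## Appendix B

**Proof of Theorem III.1.** Let $\varphi(y)=e^{-y}-1+y$. This function is convex, and $\varphi(y)\le\min\{y^2,|y|\}$ for $y\ge-1$. Maximizing over $b$ shows that, for $a>0$, $b\ge0$ and real $y$,
$$(a-b)y-\Big(b\ln\frac ba-b+a\Big)\le a\varphi(y). \tag{5}$$

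*Step 1: one round.* Omit $t$, and write $\mu'=\mu(t+1)$, $w=w(\mu)$ and $w'=w(\mu')$. On the simplex, $B$ is the Bregman divergence of $\sum_A\mu_A\ln\mu_A+\sum_iw_i\ln w_i$. All iterates have full support, because the entropy has infinite slope at zero. Let $\mathbf e_A$ be the point mass at $A$. The optimality condition for $\mu'$ and the three-point identity give
$$\eta\langle\mu-\mathbf e_A,C\rangle\le B(\mathbf e_A,\mu)-B(\mathbf e_A,\mu')+S,\qquad S=\eta\langle\mu-\mu',C\rangle-B(\mu',\mu). \tag{6}$$

Put $\bar\ell=\mathbb E_t\hat\ell\in[0,1]^K$ and decompose $C_A=\sum_{i\in A}g_i+Z_A+r_A$, where
$$g_i=\zeta^i\cdot\bar\ell,\qquad Z_A=\xi^A\cdot(\hat\ell-\bar\ell),\qquad r_A=(\xi^A-\sigma^A)\cdot\bar\ell+8\eta d_A^2 .$$
Here $0\le g_i\le1$ and $Z_A\ge-m$. By (1) and $8\eta m\le1$, we also have $|r_A|\le2d_A$. Moreover,
$$\langle\mu-\mu',C\rangle=\sum_i(w_i-w_i')g_i+\sum_A(\mu_A-\mu_A')(Z_A+r_A).$$
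Apply (5) to each sum, paired with the corresponding part of $B$. The terms $-b+a$ cancel in both sums, so
$$S\le\sum_iw_i\varphi(\eta g_i)+\sum_A\mu_A\varphi(\eta Z_A+\eta r_A).$$

The first sum is at most $\eta^2m$. Both $2\eta Z_A$ and $2\eta r_A$ are at least $-1$, so convexity gives
$$\varphi(\eta Z_A+\eta r_A)\le\tfrac12\varphi(2\eta Z_A)+\tfrac12\varphi(2\eta r_A)\le\eta\min\{2\eta Z_A^2,|Z_A|\}+8\eta^2d_A^2 .$$
With $V_t=\sum_A\mu_A\min\{2\eta Z_A^2,|Z_A|\}$, we obtain
$$S\le\eta^2m+\eta V_t+8\eta^2\sum_A\mu_Ad_A^2 .$$
The last term also occurs on the left of (6), inside $\eta\langle\mu,C\rangle$, and cancels. Furthermore, $B(\mathbf e_A,\mu(1))=\ln\binom Nm+m\ln(N/m)\le2\Lambda$. Summing (6) gives, for every $A$,
$$\sum_t(p(t)-\xi^A(t))\cdot\hat\ell(t)\le\frac{2\Lambda}\eta+\eta mT+\sum_tV_t+8\eta\sum_td_A(t)^2. \tag{7}$$

*Step 2: the sampling noise.* We have $0\le V_t\le p\cdot\hat\ell+p\cdot\bar\ell\le2m$. By (4), distinct coordinates of $\hat\ell$ have nonpositive covariance. Therefore
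$$\mathbb E_tV_t\le2\eta\sum_A\mu_A\sum_j\xi_j^A\frac{p_j}{(p_j+\eta)^2}=2\eta\sum_j\frac{p_j^2}{(p_j+\eta)^2}\le2\eta K .$$
Since $e^y\le1+2y$ on $[0,1]$, it follows that $\mathbb E_te^{V_t/(2m)}\le e^{2\eta K/m}$. Put $\iota=\ln(3/\delta)$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\sum_tV_t\le4\eta KT+2m\iota. \tag{8}$$

*Step 3: the true losses.* Apply Lemma A.1 with $\alpha=\xi^A$ and take a union bound over the at most $e^\Lambda$ committees. Apply it once more with $\alpha=\mathbf 1$. With probability at least $1-2\delta/3$,
$$\sum_t\xi^A(t)\cdot(\hat\ell(t)-\ell(t))\le\frac{\Lambda+\iota}\eta\ \text{ for all }A,\qquad\eta\sum_{t,j}\hat\ell_j(t)\le\eta KT+\iota. \tag{9}$$

In each round the learner's loss is $\sum_{j\in U}\ell_j=p\cdot\hat\ell+\eta\sum_j\hat\ell_j$. The learner and the committee both play total mass $m$, so $G_A-G_{\rm ALG}$ is the learner's total loss minus the committee's. Adding (7)–(9),
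$$G_A-G_{\rm ALG}\le\frac{3\Lambda+\iota}\eta+(2m+1)\iota+\eta(m+5K)T+8\eta\sum_td_A(t)^2 .$$
The theorem follows from $2m+1\le1/\eta$ and $m\le K$. ∎

**Proof of Remark III.1.** Let $\eta=\sqrt{\Lambda/(3KT)}$ and $\gamma=\eta K/m$. If $\gamma>1/2$, the claimed bound exceeds $mT$, so assume $\gamma\le1/2$.

Keep initially equal weights $w_i$ with sum $m$, and put $s=\sum_iw_i\zeta^i$. Choose $p'\in[0,1]^K$ with sum $m$ and $p_j'\ge\min\{1,s_j\}$. Play with marginals $p_j=(1-\gamma)p_j'+\gamma m/K$. Then multiply $w_i$ by $e^{\eta\hat g_i}$ and renormalize, where
$$\hat g_i=\sum_{j\in U:\ s_j<1}\zeta^i_jx_j/p_j\le1/\eta .$$

The vector $\mathbb E_t\hat g$ is a supergradient at $w$ of the concave function $F_t(w)=\sum_jx_j\min\{1,s_j\}$. Committee $A$ earns $F_t(\mathbf 1_A)$, and the learner earns at least $F_t(w)-\gamma m$ in expectation. By Jensen's inequality, $\mathbb E_t\sum_iw_i\hat g_i^2\le\sum_{j:s_j<1}s_j/p_j\le2K$. The standard exponential-weights inequality reads
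$$\sum_t(\mathbf 1_A-w(t))\cdot\hat g(t)\le\frac{m\ln(N/m)}\eta+\eta\sum_{t,i}w_i(t)\hat g_i(t)^2 .$$
The expected regret is thus at most $\Lambda/\eta+3\eta KT=2\sqrt{3KT\Lambda}$. ∎

## Appendix C

**Proof of Lemma IV.1.** Create $m$ *seats*. Each seat has its own *home arm* and contains $2^s$ experts, one for each *label* $\alpha\in\{0,1\}^s$. Experts in earlier seats have smaller indices. Unless stated otherwise, an expert names the home arm of its seat. Unspecified backups and the advice of surplus experts are arbitrary. Our comparators will contain one expert from each seat.

Use $k$ blocks of $L=\lfloor T/k\rfloor$ rounds, with block $u$ devoted to message bit $u$. All unspecified gains, including those of leftover rounds, equal $1/2$. Draw independent uniform signs $\varepsilon_t$, and let $Y_u$ be their sum over block $u$. By Khintchine's inequality,
$$\sum_u\mathbb E|Y_u|\ge k\sqrt{L/2}\ge\tfrac12\sqrt{kT}. \tag{10}$$

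In both constructions, every gain has conditional mean $1/2$ given the past and the current advice. Every learner therefore earns $mT/2$ in expectation, even with full information. It suffices to exhibit an admissible committee, chosen as a function of the signs, whose expected gain exceeds $mT/2$ by the stated amount.

*Part 1: the draft.* The first $a$ seats are *starters*. The next $2n$ seats are called $(y,c)$, with $y\in[n]$ and $c\in\{0,1\}$, and are ordered by $y$. Reserve $2a$ further *terminal* arms $\tau(h,c)$, with $h\in[a]$. Since $a\le n$, this uses $m+2a\le K$ arms.

Fix a block $u$ and a recovery set $I_{u,h}=\{y_1<\dots<y_q\}$. For $i\le q$, let $e(i,c)$ be the home arm of seat $(y_i,c)$. Put $e(q+1,c)=\tau(h,c)$. Define the advice and gains as follows.

- The experts of starter $h$ name $e(1,0)$.
- The expert with label $\alpha$ in seat $(y_i,c)$ names $e(i,\,c\oplus b_{u,y_i}(\alpha))$ and has backup $e(i+1,c)$.
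- Arm $\tau(h,c)$ has gain $(1+(-1)^c\varepsilon_t)/2$.

Different recovery sets use disjoint seats and disjoint arms.

For a message $z$, let $A(z)$ take the label $E(z)_y$ in both seats $(y,0)$ and $(y,1)$, and arbitrary labels elsewhere. Write $\beta_i=b_{u,y_i}(E(z)_{y_i})$ and $\pi_i=\beta_1\oplus\dots\oplus\beta_i$, with $\pi_0=0$. The two members at position $y_i$ name $e(i,0)$ and $e(i,1)$ in some order. The only duplicated first choice in this chain is therefore $e(1,0)$, and the overflow of $A(z)$ is $a$.

We claim that, after the starter and the members at $y_1,\dots,y_{i-1}$ have acted, the only taken arm among $\{e(i',c):i'\ge i\}$ is $e(i,\pi_{i-1})$. The starter ensures this for $i=1$. Assume it for $i$. The member in seat $(y_i,c)$ finds its first choice taken exactly when $c\oplus\beta_i=\pi_{i-1}$, that is, when $c=\pi_i$. That member takes its free backup $e(i+1,\pi_i)$, and the other member takes its first choice. This proves the claim for $i+1$.

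By (2), the committee takes $\tau(h,z_u)$ and not $\tau(h,1\oplus z_u)$, for every $h$. Hence
$$G_{A(z)}=\frac{mT}2+\frac a2\sum_u(-1)^{z_u}Y_u .$$
Choose $z$ so that $(-1)^{z_u}Y_u=|Y_u|$ for all $u$, and apply (10).

*Part 2: blind rules.* Identify the first $n$ seats with $[n]$, and reserve $a$ *test arms* besides the home arms. This uses $m+a\le K$ arms. In each round $t$ of block $u$, proceed as follows with fresh independent randomness.

- For each $h$, draw a mask $(\rho_y)_{y\in I_{u,h}}$ uniformly among the binary vectors of even parity.
- The expert with label $\alpha$ in seat $y\in I_{u,h}$ names test arm $h$ if $b_{u,y}(\alpha)\oplus\rho_y=1$. Otherwise it names its home arm.
- Every test arm has gain $(1-\varepsilon_t)/2$.
- Finally, rename all $K$ arms by a uniformly random permutation.

Let $A(z)$ take the label $E(z)_y$ in each seat $y\in[n]$, and arbitrary labels elsewhere. Its overflow is at most $aq$. Let $W_t(z)$ be the sum of $1-\xi_j^{A(z)}(t)$ over the test arms $j$. The committee's gain in round $t$ is
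$$\frac m2-\frac{a\varepsilon_t}2+\frac{\varepsilon_tW_t(z)}2. \tag{11}$$

Fix $z$. Let $M$ be the number of distinct arms named by the members, and let $H$ be the number of test arms named by no member. Both are determined by the masks. Condition on the masks and on the new names of the $M$ named arms. Because the rule is blind, this determines $\xi^{A(z)}(t)$. That vector equals 1 on the named arms and has total mass $m-M$ on the other $K-M$ arms. Each unnamed test arm is uniformly distributed among those other arms. Consequently,
$$\mathbb E[W_t(z)\mid\text{masks}]=H\Big(1-\frac{m-M}{K-M}\Big)=H\,\frac{K-m}{K-M}\ge\frac H2. \tag{12}$$

By (2), the masked bits on each recovery set are uniform among the vectors of parity $z_u$, independently across the sets. There are two cases.

- If $z_u=1$, every test arm is named, so $W_t(z)=0$.
- If $z_u=0$, each test arm is unnamed with probability $2^{1-q}$. The joint law of $(H,M)$ depends neither on $t$ nor on the rest of $z$. By (12), $\mathbb EW_t(z)$ equals a constant $\omega\ge a2^{-q}$.

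Now set $z_u=0$ exactly when $Y_u>0$. The masks and permutations are independent of the signs, so the preceding computation remains valid conditionally on the signs. By (11), the symmetry of $Y_u$, and (10),
$$\mathbb EG_{A(z)}-\frac{mT}2=\frac\omega2\sum_u\mathbb E(Y_u)_+=\frac\omega4\sum_u\mathbb E|Y_u|\ge\frac{a2^{-q}}8\sqrt{kT}.\qquad∎$$

**Proof of Lemma IV.2.** In both codes, the positions are the points of $\mathbb F_q^v$.

*Part 1.* Let $\mathcal C$ be the space of functions $\mathbb F_q^v\to\mathbb F_2$ that sum to zero on every affine line. The rank of the point–line incidence matrix is the same over $\mathbb F_2$ and over $\mathbb F_q$. So $k=\dim\mathcal C$ is also the dimension of the space of $\mathbb F_q$-valued functions with zero line sums.

That space contains all polynomials of total degree at most $q-2$, because $\sum_{\theta\in\mathbb F_q}\theta^i=0$ for $0\le i\le q-2$. Distinct such polynomials define distinct functions. Therefore
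$$k\ge\binom{q-2+v}v\ge\frac{(q-1)q^{v-1}}{v!}\ge\frac{q^v}{2\,v!}.$$

Choose $k$ positions on which the restriction of $\mathcal C$ is bijective. Encode $z$ as the codeword that takes the values $z$ there. Each chosen position $u$ lies on $(q^v-1)/(q-1)\ge q^{v-1}$ lines. With $u$ removed, these lines are disjoint, and the codeword has parity $z_u$ on each of them.

*Part 2.* View the message as a function $z:\mathbb F_q^{v-1}\to\{0,1\}\subseteq\mathbb F_q$. Interpolate it by a polynomial of total degree at most $(q-1)(v-1)\le qv-1$. Homogenizing gives a homogeneous polynomial $P$ of degree $qv-1$ in $v$ variables with $P(u,1)=z_u$ for all $u$.

The symbol at position $y$ lists the coefficients of $P(y+X)$ on the monomials in $X$ of total degree less than $v$. There are $\binom{2v-1}v\le4^v$ of them, so the symbol fits in $4^v\log_2q$ bits.

The recovery sets for $u$ are the $q^{v-1}$ parallel lines with direction $(u,1)$. Fix one such line and a point $y_0$ on it, and put $f(\theta)=P(y_0+\theta(u,1))$. Then $\deg f\le qv-1$, and by homogeneity the coefficient of $\theta^{qv-1}$ in $f$ is $z_u$. Substituting $X=(\theta-\theta_0)(u,1)$ shows that the symbol at $y_0+\theta_0(u,1)$ determines $f\bmod(\theta-\theta_0)^v$.

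By the Chinese remainder theorem, these $q$ residues determine $f$ linearly. Hence there are linear functionals $L_{\theta_0}$, independent of the message, with
$$z_u=\sum_{\theta_0\in\mathbb F_q}L_{\theta_0}\big(f\bmod(\theta-\theta_0)^v\big).$$
Applying an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that sends 1 to 1 gives (2). ∎

**Proof of Theorem IV.3.** Let $q\ge2$ be the least power of two with $q^{v-1}\ge D$. Then $q\le2D^{1/(v-1)}$, so $D\le q^v\le m/4$. Take the first code of Lemma IV.2 and keep $D$ recovery sets per bit. Apply (3) with $g=\lfloor m/(4q^v)\rfloor$ and $r=\lfloor\lambda\rfloor$.

The resulting code has at most $m/4$ positions and symbols of at most $\lambda$ bits. Its message length $k'$ satisfies
$$\frac{m\lambda}{32\,v!}=\frac m{8q^v}\cdot\frac\lambda2\cdot\frac{q^v}{2\,v!}\le k'\le m\lambda\le T .$$
Part 1 of Lemma IV.1 gives $R^*(D)\ge\frac14D\sqrt{k'T}$. The claim follows because $4\sqrt{32}<23$. ∎

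**Proof of Theorem IV.4.** Let $q$ be the largest power of two not exceeding $\sqrt{\log_2D}$, and let $v=\lfloor\log_qD\rfloor$. Since $D\ge16$, we have $q\ge2$ and $v\ge2$. Define
$$\Gamma(D)=16\,q^3\,2^{q+2v}.$$
As $q\le\sqrt{\log_2D}$ and $v=O(\ln D/\ln\ln D)$, this is $D^{O(1/\ln\ln D)}$.

Take the second code of Lemma IV.2. Apply (3) with $g=\lfloor m/q^v\rfloor$ and $r=\lfloor\lambda/(4^v\log_2q)\rfloor$. Both are at least 1, since $q^v\le D\le m$ and $\lambda\ge\Gamma(D)$. The resulting code has at most $m$ positions and symbols of at most $\lambda$ bits. Its message length satisfies
$$\frac{m\lambda}{4q^2\,4^v}\le k'\le m\lambda\le T .$$
Part 2 of Lemma IV.1 with $a=q^{v-1}>D/q^2$ gives
$$R^*(D)\ge R^*(q^v)\ge\frac{q^{v-1}2^{-q}}8\cdot\frac{\sqrt{m\lambda T}}{2q\,2^v}\ge\frac{D\sqrt{m\lambda T}}{\Gamma(D)}.\qquad∎$$

**Proof of Corollary IV.1.** The assumptions give $m^2\Lambda=O(KT)$. The additive term in Corollary III.1 is therefore absorbed, which proves the upper bound. Lemma A.2 and monotonicity supply the term $K/\ln K$ in the lower bound. It remains to show $R^*(D)\ge D\sqrt{m\lambda T}/\Phi$ for $D\ge1$. In case 3 this is Theorem IV.4.

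For the draft, take $v\ge2$ with $m\ge2^{v+2}$ and apply Theorem IV.3 to
$$D'=\min\Big\{D,\ \big\lfloor(m/2^{v+2})^{1-1/v}\big\rfloor\Big\}\ge\min\Big\{D,\ \frac{m^{1-1/v}}{2^{v+3}}\Big\}.$$
In case 1, choose $v=\lceil1/\epsilon\rceil$. Then $D'\ge D/2^{v+3}$, so $\Phi=23\cdot2^{v+3}\sqrt{v!}$ suffices. In case 2, choose $v=\lceil\sqrt{\ln m/\ln\ln m}\rceil$. Then $\Phi=23\cdot2^{v+3}m^{1/v}\sqrt{v!}$ suffices and has the stated order. ∎

**Proof of Remark IV.1.** Suppose we receive samples $(\alpha_t,\beta_t)$ with $\alpha_t$ uniform in $\mathbb F_2^n$. Either each $\beta_t$ is an independent uniform bit, or it is $\langle\alpha_t,z\rangle$ flipped independently with probability $1/8$.

Set $m=2n+1$. Use the construction in Part 1 of Lemma IV.1 with one starter and one-bit labels, each $b_{u,y}$ being the identity. In round $t$, run the chain through the support of $\alpha_t$. Give gain 1 to $\tau(1,\beta_t)$ and gain 0 to the other terminal arm.

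With uniform labels $\beta_t$, the learner's expected gain is $mT/2$. With noisy parities, the committee labeled by $z$ has overflow at most 1 and takes $\tau(1,\langle\alpha_t,z\rangle)$. It earns $mT/2+3T/8$ in expectation, so the learner earns at least $mT/2+T/4$.

We always have $|G_{\rm ALG}-mT/2|\le T/2$. Accepting with probability $\frac12+(G_{\rm ALG}-mT/2)/T$ therefore distinguishes the two cases with advantage at least $1/4$. ∎
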